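# Repricing in an exchange with impatient demand and patient supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the exchange of Iyengar and Kumar, each seller fixes a price on arrival, and congestion makes the trade prices power tailed. We ask what happens if sellers may reprice freely. We assume inelastic demand, continuous prices with no lower bound, a hidden order book, and a public record of all trades. For every load below one and every continuous patience distribution with support $[0,\bar\delta]$, we find an equilibrium in closed form and prove that it is the only symmetric equilibrium without ties. Every seller has the same execution time as under fixed prices and, in steady state, the same expected price. The distribution of prices is very different. For the patience distribution $(\delta/\bar\delta)^\gamma$, $\frac12<\gamma\le1$, and load tending to one, the rescaled trade price has a limit with exponentially bounded tails. The power law survives, with the same exponent $\alpha=\gamma/(2\gamma-1)$, in the normalized distance between a new order and the best ask. If $\gamma<1$, the limiting variance of the price change over a long time $t$ is of order $t^{1/\alpha}$.

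## 1 Introduction

Queueing models of order driven markets often assume that a posted price is never changed. Each order is then a customer with a fixed priority, and classical waiting time formulas apply. The assumption also makes the distribution of posted prices equal to the distribution of trade prices, so the model cannot say which of the two a prediction refers to.

Iyengar and Kumar (2006) use a model of this kind to show that competition between sellers who differ in patience produces power tailed prices. Their motivating example is an online market for used books, where sellers can and do reprice. A seller who has waited a long time has learned that the queue is long, and has a reason to act on this.

In this paper we remove the commitment from their inelastic-demand model. The book remains hidden, but sellers see the *tape*, i.e. the times and prices of all past trades, and may change their prices at any moment. Prices are continuous and not bounded below. Our contributions are the following.

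(a) We solve this dynamic game in closed form for any continuous patience distribution with support $[0,\bar\delta]$. The solution is unique among symmetric equilibria without ties, with no monotonicity, stationarity or Markov assumption on strategies (Theorem 1). The steady state trade price is the outside price minus an explicit compound Poisson variable (Theorem 2).

(b) We compute the congested limit for the patience distributions $(\delta/\bar\delta)^\gamma$, $\frac12<\gamma\le 1$, studied by Iyengar and Kumar. The power tail disappears from trade prices and remains in relative limit prices (Theorem 3). The latter is the quantity in which Zovko and Farmer (2002) observed a power law. For $\gamma<1$ the tail exponent also determines how fast the price diffuses (Theorem 4).

Irrevocable bidding for priority goes back to Kleinrock (1967), Lui (1985) and Glazer and Hassin (1986). Among limit order book models with waiting costs, Foucault et al. (2005) exclude cancellation. Roşu (2009) allows it, but his book is visible and the traders who wait share one patience level. Che and Choi (2025) design optimal mechanisms under Poisson arrivals, with private values and a common waiting cost.

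Our exchange is a sequence of sealed-bid first-price auctions with random entry. Said (2012) shows, in a model with private values, that entry makes a sequence of second-price auctions inefficient, because incumbents and entrants hold different beliefs. He restores efficiency with ascending auctions. Here the winning prices alone keep all beliefs equal, by a dynamic form of the environmental equivalence of Poisson games (Myerson, 1998). The equilibrium bid is a conditional expectation of the pivot payment of Dolan (1978) and Bergemann and Välimäki (2010). For a fixed set of bidders, this way of building first-price equilibria is classical; see Milgrom and Weber (2000).

The queue that results was studied without prices by Formentin and Swart (2016). They observe that the density of waiting tasks at a priority level is proportional to the time since that level was last cleared. They also relate the critical scaling limit to the process with independent increments of Groeneboom (1983). Our Lemma 3 is a pre-limit counterpart of that description.

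## 2 Continuous Exchange with Repricing

Buyers arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process, whose rate we normalize to $1$. Sellers, each with one unit, arrive in an independent Poisson process of rate $\rho<1$. The exchange opens empty at $t_0=0$.

Every buyer purchases one unit at the lowest posted price, with ties going to the earliest arrival. If the book is empty, the buyer purchases from an outside seller at the price $\bar p$. We describe a price $p\le\bar p$ by its *discount* $\bar p-p\in[0,\infty)$.

A seller with patience parameter $\delta$ minimizes the expectation of the discount at which he sells plus $\delta$ times his execution time. The parameters are private and IID, with a continuous distribution $F$ whose support is $[0,\bar\delta]$.

We index a seller by his *rank* $x=\rho(1-F(\delta))$, the arrival rate of sellers less patient than he is. The inverse map $\delta(x)$ is continuous and strictly decreasing, with $\delta(\rho)=0$. Each seller also has a private uniform label $u$ for randomization. The triples $(s,x,u)$, where $s$ is the arrival time, form a Poisson process with Lebesgue intensity on $[0,\infty)\times(0,\rho)\times[0,1]$.

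Our benchmark is the fixed-price equilibrium of Iyengar and Kumar (2006, Section 3), with its highest price placed at $\bar p$. By their equation (13), rank $x$ posts the discount

$$d(x)=\int_x^\rho\frac{2\delta(y)}{(1-y)^3}\,dy. \tag{1}$$

Fixed prices therefore fill an interval of length $K=d(0)$.

### 2.1 Information Structure

Let $L_n$ be the discount of the $n$-th trade. Trades of the outside seller appear on the tape with $L_n=0$. Put

$$\mathcal F_n=\sigma(t_1,L_1,\dots,t_{n-1},L_{n-1},t_n),\qquad \mathcal F_n^+=\mathcal F_n\vee\sigma(L_n).$$

A *strategy* $b$ specifies the discount $b_n(s,x,u)$ in force at $t_n$ as a measurable function of $(s,x,u)$ and of the variables generating $\mathcal F_n$. Dependence on $t_n$ means only that prices may move with the clock. A strategy is *tie-free* if, when all sellers use it, almost surely no two sellers in the book post the same price at a buyer epoch.

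By the Palm property of the Poisson process, a seller evaluates his options as a *tagged* seller added to the market. Until he sells, the market evolves as it would without him. Throughout, $L_n$, $\mathcal F_n$ and the book $X_t$ refer to the market without the tagged seller.

A *plan* for the tagged seller is a sequence of $\mathcal F_n$-measurable discounts $c_n$. If he arrives at $s$ and sells to buyer $\nu$, at time $\tau=t_\nu$, his cost is

$$\mathbb E\,[\,c_\nu+\delta(x)(\tau-s)\,]. \tag{2}$$

Under any strategy the size $N_t$ of the book is a stable $M/M/1$ queue. The tagged seller sells, at the latest, to the first buyer who finds this book empty. Hence $\mathbb E\tau<\infty$ for every plan.

**Definition 1.** *A strategy $b$ is a (symmetric Bayesian Nash) equilibrium if, when the other sellers use $b$, the plan $c_n=b_n(s,x,u)$ minimizes (2) for almost every $(s,x,u)$.*

### 2.2 Simple example

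We first illustrate the argument in the degenerate case where all sellers have the same $\delta$. Suppose each seller starts at $\bar p$ and lowers his price at the constant rate

$$\kappa=\frac{\delta\rho}{1-\rho}.$$

The oldest seller is then always the cheapest. Given $\mathcal F_n$, the ages in the book form a Poisson process of rate $\rho$ on an interval $(0,a)$ determined by the tape. This is a special case of Lemma 1 below, whose proof does not involve $F$.

A tagged seller who posts the discount $\kappa y$ sells if nobody is older than $y$. Given that he sells, he leaves behind $\rho\min(y,a)$ sellers on average. Thus

$$\mathbb E c_\nu\ge \frac{\delta}{1-\rho}\,\mathbb E N_{\tau-}.$$

Equality holds if he follows the rule, because his true age is then at most $a$.

Each buyer in $(s,\tau)$ removes one seller, so Wald's identity gives

$$\mathbb EN_{\tau-}=\mathbb EN_s+1-(1-\rho)\,\mathbb E(\tau-s).$$

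Every plan therefore costs at least $\delta(1+\mathbb EN_s)/(1-\rho)$, and the rule attains this bound. So a linear markdown is an equilibrium, and it serves sellers in order of arrival. The rule never consults the tape, so it remains an equilibrium if the tape is hidden.

### 2.3 Equilibrium Outcomes

We return to a continuous $F$. The first lemma shows that the tape keeps the book conditionally Poisson. Let

$$U_n=\{(s,x,u): s<t_n,\ \ b_j(s,x,u)<L_j\text{ for all }j<n\text{ with }t_j>s\}$$

be the set of potential sellers that the tape has not ruled out.

**Lemma 1.** *Let $b$ be tie-free. Given $\mathcal F_n$, the book $X_{t_n-}$ is a Poisson process with Lebesgue intensity on $U_n$. The image of this intensity under $b_n$ has no atoms.*

**Proof:** The first claim is clear for $n=1$. Suppose it holds for $n$. An atom would produce a tie with positive conditional probability, so the posted discounts form a Poisson process with finite atomless intensity.

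Conditionally on the largest point of such a process, the remaining points are Poisson with the intensity restricted to smaller values. Hence, given $\mathcal F_n^+$, the sellers who remain are Poisson on $U_n\cap\{b_n<L_n\}$. This also covers the empty book, for which $L_n=0$. The gap $t_{n+1}-t_n$ and the arrivals after $t_n$ are independent of the past. Adding these arrivals gives the first claim for $n+1$. ∎

In particular, against a tie-free strategy the tagged seller almost surely sells at the first $t_n>s$ with $c_n\ge L_n$.

Next we put a value on the sellers he leaves behind. Define the finite atomless measure $\omega(dy)=-d\delta(y)/(1-y)$ on $[0,\rho]$, and set

$$G(x)=\omega([x,\rho]),\qquad H(x)=\int_x^\rho G(y)\,dy .$$

Let $N_t(y)$ be the number of sellers in the book with rank at most $y$. Define

$$\pi(X_t)=\sum_{\text{ranks }y\text{ in }X_t}G(y)=\int_0^\rho N_t(y)\,\omega(dy). \tag{3}$$

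Let $m_n$ be the lowest rank in $X_{t_n-}$, with $m_n=\rho$ if the book is empty and $m_0=\rho$. Call buyer $n$ *$y$-free* if $m_n>y$.

**Lemma 2.** *Suppose the book is always served in increasing order of rank. Then every plan of a tagged seller $(s,x)$ satisfies*

$$\mathbb E\,[\,\pi(X_{\tau-})+\delta(x)(\tau-s)\,]\ \ge\ \int_x^\rho\big(1+\mathbb EN_s(y)\big)\,\omega(dy). \tag{4}$$

*Equality holds if he sells to the first $x$-free buyer after $s$.*

**Proof:** Let $I(y)$ be the number of $y$-free buyers in $(s,\tau)$. The process $N_t(y)$ rises by one at rate $y$ and falls by one at each buyer who is not $y$-free. The mean number of buyers in $(s,\tau)$ is $\mathbb E(\tau-s)-1$. By Wald's identity,

$$\mathbb EN_{\tau-}(y)+(1-y)\,\mathbb E(\tau-s)=1+\mathbb EN_s(y)+\mathbb EI(y). \tag{5}$$

Integrate (5) against $\omega$ over $[x,\rho]$, and use $\int_x^\rho(1-y)\,\omega(dy)=\delta(x)$. By (3), the left side of (4) exceeds the right side by

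$$\mathbb E\int_0^xN_{\tau-}(y)\,\omega(dy)+\mathbb E\int_x^\rho I(y)\,\omega(dy).$$

Both terms are non-negative. Both vanish if $\tau$ is the epoch of the first $x$-free buyer after $s$. ∎

Let

$$A_t(y)=t-\max\{t_j<t: m_j>y\},\qquad 0\le y<\rho,$$

be the time since the last $y$-free buyer. Consider the strategy

$$b_n^*(x)=\int_x^\rho A_{t_n}(y)\,G(y)\,dy. \tag{6}$$

It is strictly decreasing in $x$, so it is tie-free and serves the lowest rank first. Sellers can compute it from the tape, by solving $b_j^*(m_j)=L_j$ for $m_1,m_2,\dots$ in turn. On tapes that $b^*$ cannot produce, define it arbitrarily.

**Theorem 1.** *The strategy $b^*$ is an equilibrium. Conversely, in every tie-free equilibrium, almost surely every seller in the book at $t_n$ posts $b_n^*(x)$, where $x$ is his rank.*

**Proof:** *Existence.* Let the other sellers use $b^*$. The section of $U_n$ at rank $y$ has measure $A_{t_n}(y)$ for almost every $y$. By Lemma 1, given $\mathcal F_n$, the ranks in the book are Poisson with intensity $A_{t_n}(y)\,dy$.

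Suppose the tagged seller posts $c_n=b_n^*(z)$ for some $z\in[0,\rho]$. He sells exactly when no rank lies below $z$. This event is conditionally independent of the ranks above $z$, so

$$\mathbb E\,[\,\pi(X_{t_n-})\mid\mathcal F_n,\ c_n\ge L_n\,]=\int_z^\rho A_{t_n}(y)G(y)\,dy=c_n .$$

If $c_n>b_n^*(0)$, he sells for certain and this conditional mean is $b_n^*(0)<c_n$.

The event that he is present at $t_n$ belongs to $\mathcal F_n$. Summing over $n$ gives $\mathbb Ec_\nu\ge\mathbb E\pi(X_{\tau-})$, so every plan costs at least the right side of (4). The plan $b^*(x)$ gives equality in both steps, since it sells to the first $x$-free buyer.

*Uniqueness.* Let $b$ be a tie-free equilibrium. We proceed in four steps.

*Step 1: the seller's problem depends only on $\delta$ and the tape.* Let $C_n(\delta)$ be the essential infimum over plans of the expected remaining cost, given $\mathcal F_n^+$, of a tagged seller who is unsold just after $t_n$. His presence is an event in $\mathcal F_n^+$, so $C_n$ does not depend on his arrival time, his label or his past prices.

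Under any plan, his mean remaining time is at least $1$. It is at most the conditional mean time until a buyer finds the book empty. Hence $C_n$ has a version that is Lipschitz in $\delta$ and satisfies

$$C_n(\delta')-C_n(\delta)\ge\delta'-\delta\qquad(\delta'>\delta). \tag{7}$$

Using a regular conditional distribution of $L_n$, define

$$J_n(\delta,c)=c\,\mathbb P(L_n\le c\mid\mathcal F_n)+\mathbb E\,[\,C_n(\delta)\mathbf 1\{L_n>c\}\mid\mathcal F_n\,].$$

Fix $(s,x,u)$ whose plan is optimal. On the event $(s,x,u)\in U_n$, his remaining cost given $\mathcal F_n$ is at least $J_n(\delta(x),b_n(s,x,u))$. For any rational $c\ge0$ and $\varepsilon>0$, he could instead post $c$ and continue with a plan whose cost is within $\varepsilon$ of $C_n$. Such a plan exists because plans can be pasted along countable $\mathcal F_n^+$-partitions. This deviation costs at most $J_n(\delta(x),c)+\varepsilon$, and he may make it on any event in $\mathcal F_n$.

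Since $J_n$ is right-continuous in $c$, optimality and Fubini's theorem give the following. Almost surely, $b_n(s,x,u)$ minimizes $J_n(\delta(x),\cdot)$ for almost every $(s,x,u)\in U_n$.

*Step 2: the lowest rank is served first.* Let $c$ and $c'$ minimize $J_n$ for $\delta$ and $\delta'>\delta$ respectively, and suppose $c>c'$. Adding the two optimality inequalities gives

$$\mathbb E\,[\,(C_n(\delta')-C_n(\delta))\,\mathbf 1\{c'<L_n\le c\}\mid\mathcal F_n\,]\le0 .$$

By (7), $\mathbb P(c'<L_n\le c\mid\mathcal F_n)=0$. But then

$$J_n(\delta,c)-J_n(\delta,c')=(c-c')\,\mathbb P(L_n\le c'\mid\mathcal F_n)>0,$$

because the book is empty with positive conditional probability. This contradicts the choice of $c$.

The sets of minimizers are therefore ordered in $\delta$, and all but countably many contain at most one point. So $b_n(s,x,u)=\tilde b_n(x)$ almost everywhere on $U_n$, for a non-increasing $\mathcal F_n$-measurable function $\tilde b_n$. This function is defined at almost every rank, since $U_n$ contains all triples with $t_{n-1}<s<t_n$. By Lemma 1 it is strictly decreasing.

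It follows that buyer $n$ is served by rank $m_n$, and that $L_n$ and $m_n$ determine each other given $\mathcal F_n$. By induction, the book and the $\sigma$-fields $\mathcal F_n,\mathcal F_n^+$ are the same as under $b^*$, up to null sets. Almost every tagged seller $(s,x,u)$ sells to the first $x$-free buyer after $s$.

*Step 3: expected discounts agree.* Let $\mathcal T_s$ be the information on the tape at time $s$. Let $V_s(\delta)$ be the least cost, given $\mathcal T_s$, of a seller who arrives at $s$ and faces $b$. As an infimum of affine functions with bounded slopes, $V_s$ is concave and Lipschitz. The plan $c\equiv0$ shows that $V_s(0)=0$.

For almost every $(s,x)$, the equilibrium plan is optimal for $\delta(x)$ and available to every other $\delta$. Hence $\mathbb E[\tau-s\mid\mathcal T_s]$ is a supergradient of $V_s$ at $\delta(x)$. The same statements hold under $b^*$, with the same $\tau$ by Step 2.

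Two concave Lipschitz functions that vanish at $0$ and share supergradients on a dense set are equal. Subtracting the common waiting cost, we obtain

$$\mathbb E\,[\,\tilde b_\nu(x)-b^*_\nu(x)\mid\mathcal T_s\,]=0\qquad\text{for almost every }(s,x). \tag{8}$$

*Step 4: discounts agree.* Fix $x$ such that (8) holds for almost every $s$. Let $\nu_n$ be the first $k\ge n$ with $m_k>x$, and put

$$Y_n=\mathbb E\,[\,\tilde b_{\nu_n}(x)-b_{\nu_n}^*(x)\mid\mathcal F_n\,].$$

This is well defined because equilibrium costs are finite and $\nu_n=\nu$ on the $\mathcal F_n$-event $\{t_{n-1}\le s<t_n\}$.

Hold the tape up to $t_{n-1}$ fixed and regard $Y_n$ as a function of $t_n$. Then (8) says that $\int_s^\infty Y_n(t)e^{-t}\,dt=0$ for almost every $s>t_{n-1}$. So $Y_n=0$ almost surely, for every $n$. Finally,

$$Y_n=\big(\tilde b_n(x)-b_n^*(x)\big)\,\mathbb P(m_n>x\mid\mathcal F_n)+\mathbb E\,[\,Y_{n+1}\mathbf 1\{m_n\le x\}\mid\mathcal F_n\,],$$

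and the probability on the right is positive. Hence $\tilde b_n(x)=b_n^*(x)$ almost surely, for almost every $x$. By Lemma 1 the equality holds at every rank in the book. ∎

Fixed prices are tie-free, so they cease to be an equilibrium once repricing is allowed. On average, however, no seller gains or loses.

**Corollary 1.** *On every sample path of arrivals, each seller has the same execution time under $b^*$ as under fixed prices. As $s\to\infty$, the expected discount of a seller of rank $x$ tends to $d(x)$.*

**Proof:** Both strategies serve the lowest rank first. As $s\to\infty$, $1+\mathbb EN_s(y)\uparrow(1-y)^{-1}$. So by (4) the seller's cost tends to $-\int_x^\rho(1-y)^{-2}\,d\delta(y)$. By (5) with $y=x$, his mean execution time tends to $(1-x)^{-2}$. Subtracting the waiting cost and integrating by parts gives (1). ∎

### 2.4 Stationary prices

From now on all sellers use $b^*$, so rank $x$ posts the discount $\int_x^\rho A_t(y)G(y)\,dy$ at time $t$.

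To construct the steady state, extend the arrival processes to all real times and to all ranks in $(0,1)$. Sellers of rank at most $y$ are unaffected by higher ranks. This defines one stationary process $A_t(y)$, $0\le y<1$, whose restriction to $[0,\rho)$ serves for every $\rho$. The exchange that opens empty coincides with the stationary one once a buyer has found the latter empty. We write $A(y)=A_0(y)$.

Let $B_x$ be the busy period of an $M/M/1$ queue with arrival rate $x$ and service rate $1$. Its first three moments are $(1-x)^{-1}$, $2(1-x)^{-3}$ and $6(1+x)(1-x)^{-5}$. For $\theta>-(1-\sqrt x)^2$, its transform is

$$\varphi_x(\theta)=\mathbb Ee^{-\theta B_x}=\frac{2}{1+x+\theta+D_x(\theta)},\qquad D_x(\theta)=\sqrt{(1+x+\theta)^2-4x}.$$

**Lemma 3.** *In steady state, $A(y)=A(0)+\sum_{x_i\le y}\xi_i$. Here $A(0)$ is a standard exponential variable, and the pairs $(x_i,\xi_i)$ form an independent Poisson process with intensity $dx\;\xi\,\mathbb P(B_x\in d\xi)$.*

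**Proof:** Fix $y$. After a $y$-free buyer, the next one comes when the number of new buyers first exceeds the number of new sellers of rank at most $y$. The $y$-free buyers thus cut the arrival processes of all ranks into regeneration cycles, whose lengths have the law of $B_y$.

The values $A(z)$, $z\le y$, depend only on the cycle that covers time $0$ and on the position of $0$ in it. For $z>y$, every $z$-free buyer is $y$-free, so $A(z)-A(y)$ depends only on the earlier cycles. These are independent of the covering cycle and of the position of $0$. Hence $A$ has independent increments.

As the age of a stationary renewal process, $A(y)$ has transform $(1-y)(1-\varphi_y(\theta))/\theta$. Differentiating the identity $y\varphi_y^2-(1+y+\theta)\varphi_y+1=0$ in $y$ and in $\theta$ gives

$$\partial_y\log\big(1-\varphi_y(\theta)\big)=\frac{\varphi_y(\theta)}{D_y(\theta)}=-\partial_\theta\varphi_y(\theta)=\mathbb E\,[B_ye^{-\theta B_y}]. \tag{9}$$

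Therefore $\partial_y\log\mathbb Ee^{-\theta A(y)}=-\mathbb E\,[B_y(1-e^{-\theta B_y})]$. This identifies the laws of the increments with those of the stated sum. Both processes are right-continuous, so they have the same law. ∎

Let $L$ denote the discount of a trade in steady state, counting trades of the outside seller. Put

$$g=G(0)=\int_0^{\bar\delta}\frac{dz}{1-\rho+\rho F(z)} .$$

**Theorem 2.** *(a) $L$ has the law of $\sum_{x_i\le\rho}\xi_iH(x_i)$. Thus, for $\theta\ge0$,*

$$\log\mathbb Ee^{-\theta L}=\int_0^\rho\left[\frac{\varphi_x(\theta H(x))}{D_x(\theta H(x))}-\frac1{1-x}\right]dx .$$

*(b) For all $n$ and $z>0$, $\ \mathbb P(|L_{n+1}-L_n|>gz\mid\mathcal F_n^+)\le2e^{-z}$.*

**Proof:** Let $Z_t=\int_0^\rho A_t(y)G(y)\,dy$. Between trades $Z$ grows at rate $H(0)$. Trade $n$ resets $A$ to zero on $[0,m_n)$ and leaves it unchanged elsewhere, so $Z$ drops to exactly $b_n^*(m_n)=L_n$. If $L(t)$ is the discount of the last trade before $t$, then

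$$L(t)=Z_t-H(0)A_t(0)=\int_0^\rho\big(A_t(y)-A_t(0)\big)G(y)\,dy. \tag{10}$$

Since buyers are Poisson, the past seen from the last buyer before time $0$ has the law of the past seen from a typical buyer. So $L(0)$ has the law of $L$. Part (a) follows from (10), Lemma 3 and (9).

For (b), the same description of $Z$ gives

$$L_{n+1}-L_n=H(0)(t_{n+1}-t_n)-\int_0^{m_{n+1}}A_{t_{n+1}}(y)G(y)\,dy .$$

Here $H(0)\le g$ and $G\le g$. By Lemma 1,

$$\mathbb P\Big(\int_0^{m_{n+1}}A_{t_{n+1}}(y)\,dy>z\ \Big|\ \mathcal F_{n+1}\Big)\le e^{-z}. \tag{11}$$

Each of the two non-negative terms therefore exceeds $gz$ with conditional probability at most $e^{-z}$. ∎

## 3 Congested exchange

In this section we take

$$F(z)=(z/\bar\delta)^\gamma,\qquad \tfrac12<\gamma\le1,\qquad q=\frac1\gamma,\qquad\alpha=\frac{\gamma}{2\gamma-1}=\frac1{2-q},$$

and let $\rho\to1$ in steady state. Under fixed prices, Iyengar and Kumar (2006, equation (21)) find that the trade price exceeds its minimum by more than $z$ with limiting probability

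$$\big(1+z/(2\alpha\bar\delta)\big)^{-\alpha}. \tag{12}$$

Since $K\to\infty$, almost all fixed-price trades take place in a vanishing fraction of the price range.

The limits under repricing are described by the following variables. Let $(w_j)$ be a Poisson process on $(1,\infty)$ with intensity $dw/w$, and let $(\zeta_j)$ be independent standard normal variables. For $f\ge0$ define

$$S[f]=\sum_j\frac{2\zeta_j^2\,f(w_j)}{w_j^2},\qquad S_\eta[f]=\eta^2\sum_{x_i\le1-\eta}\xi_i\,f\Big(\frac{1-x_i}{\eta}\Big).$$

Note that $\mathbb ES[f]=2\int_1^\infty f(w)w^{-3}\,dw$.

**Lemma 4.** *Suppose $0\le f(w)\le Mw^p$ on $[1,\infty)$ for some $p<2$. Then $S_\eta[f]$ converges in distribution to $S[f]$ as $\eta\to0$. Moreover, $\sup_{0<\eta<1}\mathbb E\exp\big(S_\eta[f]/(8M)\big)<\infty$.*

**Proof:** Let $|\theta|\le1/(8M)$. Apply Lemma 3 and (9), and substitute $1-x=\eta w$. This gives

$$\log\mathbb Ee^{-\theta S_\eta[f]}=\int_1^{1/\eta}\Big[\psi\Big(\eta w,\frac{\theta f(w)}{w^2}\Big)-1\Big]\frac{dw}w ,$$

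where

$$\psi(r,a)=\frac{r\,\varphi_{1-r}(ar^2)}{D_{1-r}(ar^2)}=\frac{2}{Q\,(2-r+ar^2+rQ)},\qquad Q=\sqrt{1+2a(2-r)+a^2r^2}.$$

Here $|a|\le\frac18$. The transform formula applies because $(1-\sqrt{1-r})^2\ge r^2/4$.

The function $\psi$ is smooth on $[0,1]\times[-\frac18,\frac18]$, with $\psi(r,0)=1$ and $\psi(0,a)=(1+4a)^{-1/2}=\mathbb Ee^{-2a\zeta_1^2}$. So the integrand is bounded by a constant times $w^{p-3}$, which proves the uniform bound. By dominated convergence the integral tends to $\log\mathbb Ee^{-\theta S[f]}$. Convergence of transforms on an interval around $0$ implies convergence in distribution. ∎

The *relative limit price* $R$ of an arriving seller is his posted price minus the best ask at that moment. If the book is empty, the best ask is $\bar p$.

**Theorem 3.** *Let $\frac12<\gamma\le1$ and $\rho\to1$.*

*(a) $L/K$ converges in distribution to $S[h]/\mathbb ES[h]$, where*

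$$h(w)=q\int_1^w(w-r)(r-1)^{q-1}\frac{dr}r .$$

*The limit has a density and a finite exponential moment. In particular, intervals of length $o(K)$ contain a vanishing fraction of the trade prices.*

*(b) $R/g$ converges in distribution to a variable $R_\infty$ such that*

$$\mathbb P(R_\infty>z)\sim\mathbb E\big[S[f]^\alpha\big]\,z^{-\alpha}\quad(z\to\infty),\qquad f(w)=\frac{w^q-1}q .$$

*Here $g\to\bar\delta/(1-\gamma)$ if $\gamma<1$, and $g\sim\bar\delta\log\frac1{1-\rho}$ if $\gamma=1$.*

**Proof:** We have $\delta(x)=\bar\delta\rho^{-q}(\rho-x)^q$, and so

$$G(x)=\bar\delta\rho^{-q}\,q\int_x^\rho\frac{(\rho-y)^{q-1}}{1-y}\,dy. \tag{13}$$

(a) Put $\eta=1-\rho$. By (13), $H(1-\eta w)=\bar\delta\rho^{-q}\eta^qh(w)$. Theorem 2(a) and (1) now give

$$L\overset{d}=\bar\delta\rho^{-q}\eta^{q-2}\,S_\eta[h],\qquad K=\bar\delta\rho^{-q}\eta^{q-2}\int_1^{1/\eta}\frac{2(w-1)^q}{w^3}\,dw .$$

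Integration by parts shows that $\mathbb ES[h]$ and the limit of the last integral both equal $q\int_1^\infty(w-1)^{q-1}w^{-2}\,dw$. Since $h(w)\le qw^q\log w$, Lemma 4 gives the convergence and the exponential moment.

Given $(w_j)$, the variable $S[h]$ is a nonempty sum of independent variables with densities, so it has a density. The distribution functions of $L/K$ therefore converge uniformly, which proves the last assertion of (a).

(b) From (13) we obtain the stated behavior of $g$. We also obtain $G(y)/g\to(1-y)^{q-1}$ for each $y<1$, with $G/g\le1$.

Let $m$ be the lowest rank in $(0,1)$ present at time $0$. Then $\mathbb P(m>y)=1-y$, so $m<1$ almost surely. Let $x$ be an independent uniform variable on $(0,1)$. Poisson arrivals see the stationary state, so $R$ has the law of the signed integral $\int_{\min(m,\rho)}^{\rho x}A(y)G(y)\,dy$. By bounded convergence, the limit of $R/g$ is

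$$R_\infty=\Phi(x)-\Phi(m),\qquad\text{where }\ \Phi(a)=\int_0^aA(y)(1-y)^{q-1}\,dy .$$

We have $0\le\Phi(m)\le\int_0^mA(y)\,dy$. Buyers also see the stationary state, so (11), with $\rho\uparrow1$, gives $\mathbb P(\Phi(m)>z)\le e^{-z}$. Hence

$$\mathbb P(\Phi(x)>z+\sqrt z)-e^{-\sqrt z}\le\mathbb P(R_\infty>z)\le\mathbb P(\Phi(x)>z),$$

and it suffices to find the tail of $\Phi(x)$. By Lemma 3,

$$W_v:=v^{2-q}\,\Phi(1-v)=\frac{v^{2-q}(1-v^q)}q\,A(0)+S_v[f]. \tag{14}$$

By Lemma 4, $W_v$ converges in distribution to $S[f]$ as $v\to0$, and its tail is exponentially bounded uniformly in $v\in(0,1)$. Substitute $v=rz^{-\alpha}$ and use dominated convergence:

$$z^\alpha\,\mathbb P(\Phi(x)>z)=z^\alpha\int_0^1\mathbb P\big(W_v>zv^{1/\alpha}\big)\,dv=\int_0^{z^\alpha}\mathbb P\big(W_{rz^{-\alpha}}>r^{1/\alpha}\big)\,dr\ \longrightarrow\ \mathbb E\big[S[f]^\alpha\big].$$

∎

### 3.1 Price changes over long horizons

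When $\gamma<1$, single price changes are of order one, while the price level ranges over the diverging scale $K$. The next result describes the horizons in between.

**Theorem 4.** *Let $\frac12<\gamma<1$. There are constants $0<c<C<\infty$ such that, for all large $t$,*

$$c\,t^{1/\alpha}\le\liminf_{\rho\to1}\operatorname{Var}\big(L(t)-L(0)\big)\le\limsup_{\rho\to1}\operatorname{Var}\big(L(t)-L(0)\big)\le C\,t^{1/\alpha}.$$

**Proof:** By (10), $Z_t-L(t)$ is bounded in $L^2$, uniformly in $t$ and $\rho$. Increments have mean zero by stationarity. So it suffices to show that $\|Z_t-Z_0\|_2$ is of order $t^{1-q/2}$.

*Upper bound.* Write $v=1-y$. The moments of $B_y$ give $\mathbb EA(y)=v^{-2}$ and $\mathbb EA(y)^2\le4v^{-4}$. By stationarity and the inequality $A_t(y)-A_0(y)\le t$,

$$\mathbb E\big(A_t(y)-A_0(y)\big)^2=2\,\mathbb E\big[A_t(y)\big(A_t(y)-A_0(y)\big)\big]\le\min\big(2tv^{-2},\,8v^{-4}\big).$$

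By (13), $G(y)$ is at most a constant times $v^{q-1}$ for $\rho\ge\frac12$. Minkowski's inequality then bounds $\|Z_t-Z_0\|_2$ by a constant times

$$\int_0^1v^{q-1}\min\big(\sqrt t\,v^{-1},\,v^{-2}\big)\,dv=O\big(t^{1-q/2}\big),$$

where we used $1<q<2$.

*Lower bound.* With $W_v$ as in (14), choose $\Lambda$ such that $\mathbb P\big(W_v>\Lambda^2/(2q)\big)\le\frac14$ for all $v$. Set $v=\Lambda/\sqrt t$. Let $E$ be the event that $W_v\le\Lambda^2/(2q)$ and no buyer in $(0,t]$ is $(1-v)$-free. This event does not depend on $\rho$.

The queue length $N_0(1-v)$ is geometric, so $\mathbb P(N_0(1-v)\ge1/v)\to e^{-1}>\frac14$ as $t\to\infty$. Consider the walk that counts, after time $0$, new sellers of rank at most $1-v$ minus buyers. It is independent of the past. By Donsker's theorem, the probability that it stays above $-1/v$ until time $t=\Lambda^2/v^2$ has a positive limit. That limit is the probability that a Brownian motion with drift $-1$ and variance $2$ stays above $-1$ on $[0,\Lambda^2]$. Hence $\mathbb P(E)$ is bounded away from zero for large $t$.

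On $E$ we have $A_t(y)=A_0(y)+t$ for all $y\ge1-v$. Therefore, on $E$,

$$\liminf_{\rho\to1}\frac{Z_t-Z_0}g\ \ge\ \frac{t\,v^q}q-\Phi(1-v)=v^{q-2}\Big(\frac{\Lambda^2}q-W_v\Big)\ \ge\ \frac{\Lambda^q}{2q}\,t^{1-q/2}.$$

Fatou's lemma completes the proof. ∎

### 3.2 Summary of congested markets

(a) The power law (12) for trade prices depends on commitment. By Corollary 1, it still describes the *expected* prices of the different types. Realized prices, however, fluctuate on the scale $K$ of the whole fixed-price range.

(b) Relative limit prices keep the exponent $\alpha$, and for $\gamma<1$ their tail constant exceeds that of (12). Since $\mathbb ES[f]=\alpha$, Jensen's inequality shows that the ratio of the two constants is at least $(2-2\gamma)^{-\alpha}$. At $\gamma=\frac34$, which gives the empirical exponent $\alpha=\frac32$, this bound is $2^{3/2}$.

(c) For $\gamma<1$, the change between consecutive trades has exponentially bounded tails uniformly in the load, because $g\le\bar\delta/(1-\gamma)$. Heavy tailed order placement therefore need not produce heavy tailed returns.

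(d) For $\gamma<1$ the price is subdiffusive, with Hurst exponent $1/(2\alpha)$. The value $\alpha=\frac32$ gives $\frac13$. Within this family of patience distributions, the model cannot match both the observed order placement exponent and a diffusive price.

## 4 Conclusion and Extensions

With inelastic demand, a hidden book and a complete tape, the repricing game has a unique symmetric tie-free equilibrium. In it, each seller's discount is a weighted sum of the times since the ranks behind him were last reached. Repricing leaves execution times and steady state expected prices unchanged, but it separates the distribution of posted prices from that of trade prices. Three questions remain open.

(a) We have not excluded equilibria with ties. A seller who loses a tie learns something that is not on the tape, and Lemma 1 fails.

(b) If the tape is hidden, Section 2.2 gives an equilibrium for identical sellers. With heterogeneous sellers, age becomes a second dimension of private information.

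(c) With elastic demand, the absence of a trade is itself evidence about the best ask, and the book need not remain conditionally Poisson.
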